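\documentclass[twocolumn,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}

\title{Level Compressibility and the Probability of No Return:\\
Sum Rules for Box and Gaussian Anderson Models
above an Explicit Disorder Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $d$-dimensional Anderson model on $N$ sites at energy $E$,
with or without a magnetic field. The potential is either uniform, of
width $W>5.4d+3|E|$, or Gaussian, of variance $\lambda^2>4d^2-E^2$.
Both ranges contain the numerically known band-centre transition in
$d=3$. Let $\chi(\eta)$ be the level compressibility in a Lorentzian
window of width $\eta$. We prove that the mean logarithm of the
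probability of no return at absorption $\epsilon$ equals
$-\int_\epsilon^1\chi\,d\eta/\eta$, and that the mean eigenfunction
entropy and the mean logarithm of the Wigner delay time both equal
$\int_{1/N}^1(1-\chi)\,d\eta/\eta$. The errors are bounded uniformly in
$N$ and $\epsilon$. This yields the Bogomolny--Giraud relation
$\bar\chi+D_1/d=1$, with $\bar\chi$ the logarithmic average of $\chi$
over scales, whenever either limit exists. It also shows that
$\bar\chi>0$ forces anomalous scaling of delay times. Existence of the
limits at the transition is not proved.
\end{abstract}
\maketitle

A lead attached to a weakly absorbing sample probes the eigenstates of
the closed system, and the flux which it does not get back serves as an
order parameter for the Anderson transition \cite{F}. Our closed system
is the Anderson model $H=T+V$ on the $N$ sites of a rectangular box
$\Lambda\subset\mathbb Z^d$, with open or periodic boundaries. Here $T$
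is any Hermitian matrix connecting only nearest neighbours, with
$|T_{xy}|\le1$. The potentials $V_x$ are independent, with density
$\rho$. A channel coupled with strength $\gamma>0$ to the site $x$ has
the reflection amplitude
\begin{equation}\label{S}
S_x=\frac{1+i\gamma G_{xx}}{1-i\gamma G_{xx}},\qquad
G=\frac1{H-E-i\epsilon}.
\end{equation}
The probability of no return (PNR) is $\tau(\epsilon)=1-|S_x|^2$, and
the Wigner delay time is $\tau_W=\lim_{\epsilon\to0}\tau/2\epsilon$.

Fyodorov \cite{F} argued from the nonlinear $\sigma$-model that in the
metal $\tau$ survives the limit $N\to\infty$ followed by
$\epsilon\to0$, so that unitarity is broken spontaneously. At the
mobility edge he suggested that the negative moments of $\tau_W$ scale
as $N^{-r_k}$ with $r_k\ne k$. Delay times and the local density of
states were later related to multifractal exponents by $\sigma$-model
and symmetry arguments \cite{OF,AIK}.

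A different signature of criticality is a variance of the number of
levels equal to a fraction $\chi$ of its mean. Chalker, Kravtsov and
Lerner \cite{CKL} linked this compressibility to multifractality, by a
formula which turned out to require weak multifractality. Bogomolny and
Giraud \cite{BG} conjectured the exact relation $\chi+D_1/d=1$, where
$D_1$ is the information dimension of the eigenfunctions. The published
evidence is perturbative and numerical. It includes the extensive
simulations \cite{J} of box disorder in $d=3,4,5$.

We show that the PNR, the delay time and the eigenfunction entropy are
all governed by the compressibility. Throughout we assume one of the
following.

(B) $\rho$ is uniform on $[-b,b]$, and $W=2b>5.4d+3|E|$.

(G) $\rho$ is a centred Gaussian of variance $\lambda^2>0$, and
$\lambda^2+E^2>4d^2$.

At $E=0$ in $d=3$ these conditions read $W>16.2$ and $\lambda>6$. The
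numerical critical values are $W_c\approx16.54$ and
$\lambda_c\approx6.15$ \cite{SO}. Condition (B) also includes the values
$W_c\approx34.6$ and $57.3$ for $d=4,5$ \cite{J}. Nothing is assumed
about the phase of the system.

Everything will be expressed through the self-energy $\sigma_x$:
\begin{equation}\label{sigma}
\begin{aligned}
G_{xx}(z)&=\frac1{V_x-\sigma_x(z)},\\
\sigma_x(z)&=z+t^\dagger(H^{(x)}-z)^{-1}t .
\end{aligned}
\end{equation}
Here $H^{(x)}$ is $H$ with the site $x$ deleted, and $t$ is the $x$th
column of $T$. An eigenfunction with $\psi(x)\ne0$ occurs at $E$ when
$V_x=\sigma_x(E)$, and then $|\psi(x)|^2=1/\sigma_x'(E)$. Change
variables from $V_x$ to the eigenvalue, and write $\Ex$ for the disorder
average. The mean local density of states is then
$\nu_x=\Ex\rho(\sigma_x(E))$, and we put $\nu=N^{-1}\sum_x\nu_x$.
The mean of $\sum_x|\psi(x)|^2g(-\ln|\psi(x)|^2)$ over eigenfunctions
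at energy $E$ is
\begin{equation}\label{palm}
{\cal S}[g]=\frac1{N\nu}\sum_x
\Ex\big[\rho(\sigma_x(E))\,g(\ln\sigma_x'(E))\big].
\end{equation}
For $g(t)=t$ this is the mean Shannon entropy, denoted by ${\cal S}$.
We count the levels $E_n$ in a Lorentzian window:
\begin{equation}\label{chi}
{\cal N}_\eta=\sum_n\frac{2\eta^2}{(E_n-E)^2+\eta^2},\quad
\chi(\eta)=\frac{\Var{\cal N}_\eta}{2\pi N\nu\eta}.
\end{equation}
As will be seen, the denominator is $\Ex{\cal N}_\eta$ up to a relative
error $O(\eta)$. Poisson levels have $\chi=1$. Angular brackets denote
the average over the disorder and over the contact site $x$, chosen with
probability $\nu_x/N\nu$. In a homogeneous sample this is just the
disorder average.

{\bf Theorem.} {\it Assume (B) or (G). There is a constant $C$,
depending only on $d,E,\rho,\gamma$, such that $\nu_x\ge1/C$ and, for
all $\Lambda$, $T$, all $0<\epsilon\le1$ and all $1$-Lipschitz $g$,}
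\begin{align}
\Big|\langle\ln\tau(\epsilon)\rangle
+\int_\epsilon^1\chi(\eta)\frac{d\eta}\eta\Big|&\le C,\label{T1}\\
\big|\langle g(\ln\tau_W)\rangle-{\cal S}[g]\big|&\le C,\label{T2}\\
\Big|{\cal S}-\int_{1/N}^1\big(1-\chi(\eta)\big)\frac{d\eta}\eta\Big|
&\le C.\label{T3}
\end{align}

The mechanism is screening. Once $G_{xx}$ is averaged over the
potentials in a ball about $x$, it depends only exponentially weakly on
the potentials outside, even if the eigenfunctions are critical or
extended.

To state this we need some notation. Constants $c,C>0$ may change from
line to line. Let $B_r(x)$ be the lattice ball of radius $r$. We write
$\Ex_B$ and $\Var_B$ for the mean and variance over the potentials in a
set $B$, and $\partial_y=\partial/\partial V_y$. We also use the more
general resolvents
\[
G=(H-E'-ih)^{-1},\qquad |E'-E|\le c,
\]
with a diagonal absorption $0<h_y\le3$. For integers $m\ge1$ introduce
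the cutoffs
\[
\varphi_m(v)=\begin{cases}1-(v/b)^{2m}&\text{in case (B)},\\
(1+v^2/m^2)^{-1}&\text{in case (G)}.\end{cases}
\]

{\bf Lemma 1.} {\it (a) There is $\kappa>0$ with the following
property. Let $B=B_r(x)$, let $h_y\ge e^{-\kappa r}$ on $B$, and let
$\varphi$ be $1$ or any $\varphi_m$. Then
$\Ex_B[\varphi(V_x)G_{xx}]$ changes by at most $Ce^{-\kappa r}$ when
the potentials outside $B$ are changed arbitrarily.

(b) For uniform absorption $h=\eta$,}
\[
|\partial_\eta\Ex G_{xx}|\le C,\qquad
\big|\Ex(\Tr G-\Ex\Tr G)^2\big|\le CN .
\]

Sections I and II deduce the Theorem from Lemma 1. The lemma is proved
in Sections III--V.

We use the following standard facts \cite{AW}. The Ward identity is
$\im G=GhG^\dagger=G^\dagger hG$. It gives
$|G_{xx}|^2\le\im G_{xx}/h_x$. Wegner's bound \cite{W} is
\begin{equation}\label{wegner}
\int w(V_x)\,\im G_{xx}\,dV_x\le\pi\sup w\qquad(w\ge0).
\end{equation}
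Hence an eigenvalue lies within $t$ of $E$ with probability at most
$CNt$. The Aizenman--Molchanov bound \cite{AM} is
$\Ex_{\{y,w\}}|G_{yw}|^{1/2}\le C$, also at real energy. It gives
$\Ex|\sigma_x|^{1/2}\le C$. The Combes--Thomas estimate \cite{CT} says
that a resolvent with nearest-neighbour hopping and norm at most $M\ge1$
has entries bounded by $2Me^{-c|x-y|/M}$. Finally, the Efron--Stein
inequality \cite{ES} is
$\Ex\Var_BF\le\sum_{y\in B}\Ex\Var_yF$.

The edges of the box law need one more estimate. The row $x$ of the
equation $(H-E'-ih)G=1$ and the Ward identity give
\[
|V_x-E'|^2\im G_{xx}\le2h_x+4d\sum_{y\sim x}\im G_{yy}.
\]
Thus $\Ex[\im G_{xx}\,|\,V_x=v]\le C/|v-E'|^2$. Let $\Ex^y$ be the
average in which $V_y$ has the law proportional to $|\rho'|$. In case
(B) this law is carried by $\pm b$. The last estimate and
Eq.~(\ref{wegner}) show, in both cases, that
\begin{equation}\label{edge}
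\Ex^y\im G_{xx}\le C,\quad
\Ex\big[(1-\varphi_m(V_x))\im G_{xx}\big]\le\frac Cm .
\end{equation}

{\bf I. Sum rules from screening.}
For a real function $F$ of the potentials put
$\|F\|_*=\max_y(\Ex\Var_yF)^{1/2}$. The three functions
\[
{\cal L}(z)=\ln|\det(H-z)|,\quad\ln\im\sigma_x(z),\quad\ln\sigma_x'(E)
\]
have $\|F\|_*\le C$. Indeed, as a function of one $V_y$, each is a
constant plus at most four terms $\pm\ln|V_y-w|$. The variance of such a
term is bounded uniformly in $w\in\mathbb C$.

{\bf Lemma 2.} {\it For uniform absorption $0<\eta\le2$ and $r\ge0$,}
\begin{equation}\label{cov}
|\Cov(\Ex_{B_r(x)}G_{xx},F)|\le Ce^{-cr}\|F\|_* .
\end{equation}

{\it Proof.} Let $G^t$ be the resolvent with an extra absorption
$t\le1$ on $B=B_r(x)$. Then
$\partial_tG^t_{xx}=-i\sum_{y\in B}\partial_yG^t_{xx}$. Integrate by
parts in $V_y$, and use $|G^t_{xx}|^2\le\im G^t_{xx}/t$ and
Eq.~(\ref{edge}). In mean square norm this gives
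$\|\partial_t\Ex_BG^t_{xx}\|_2\le C|B|t^{-1/2}$. Integrate up to
$t=e^{-\kappa r}$ and apply Lemma 1(a) there. For
$Z_r=\Ex_{B_r(x)}G_{xx}$ we obtain
\[
\|Z_r-\Ex Z_r\|_2\le Ce^{-cr}.
\]
The difference $Z_r-Z_{r+1}$ has zero mean over the potentials in
$B_{r+1}(x)$. By the Cauchy--Schwarz and Efron--Stein inequalities, its
covariance with $F$ is at most
$Ce^{-cr}|B_{r+1}(x)|^{1/2}\|F\|_*$ in modulus. Summing over the radii
proves the lemma. $\Box$

We first check that $\nu_x\ge c$. In case (G) this follows from
$\Ex|\sigma_x|^{1/2}\le C$. In case (B), condition on $V_y>E+2d+c$ for
all $y\ne x$ in $B_r(x)$. For fixed $r$ the probability of this event is
bounded below. On it, positivity of the Schur complement places the
self-energy of the isolated ball in $[E,E+2d]\subset(-b,b)$. By the
resolvent identity and the Combes--Thomas estimate, $\sigma_x(E)$
differs from that self-energy by at most
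$Ce^{-cr}\sum|G^{(x)}_{ww'}|$. Here $w,w'$ run over the outer boundary
of the ball. For large fixed $r$ the Aizenman--Molchanov bound therefore
gives $\sigma_x(E)\in(-b,b)$ with conditional probability at least
$1/2$. This proves the claim.

Next, Eqs.~(\ref{S}) and (\ref{sigma}) give
\[
\tau=\frac{4\gamma\im\sigma_x}{|V_x-\sigma_x-i\gamma|^2},\qquad
\tau_W=\frac{2\gamma\sigma_x'}{(V_x-\sigma_x)^2+\gamma^2}.
\]
Since $\Ex|\sigma_x|^{1/2}\le C$, it follows that
\begin{equation}\label{logs}
\Ex|\ln\tau-\ln\im\sigma_x|+\Ex|\ln\tau_W-\ln\sigma_x'|\le C .
\end{equation}
Put $A_x=\Ex_x\im G_{xx}(E+i\eta)$. This variable is bounded, and it
tends almost surely to $\pi\rho(\sigma_x(E))$ as $\eta\to0$. Apply
Lemma 2 with $r=0$ and $F=g(\ln\sigma_x'(E))$, and let $\eta\to0$. Each
term of the sum (\ref{palm}) becomes $\nu_x\Ex F+O(1)$. Together with
Eq.~(\ref{logs}) this proves Eq.~(\ref{T2}).

The PNR and the compressibility are both derivatives of one function,
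\[
{\cal V}(E,\eta)=N^{-1}\Var{\cal L}(E+i\eta).
\]
We have $\partial_\eta{\cal L}=\sum_x\im G_{xx}$, and
${\cal L}-\ln|V_x-\sigma_x|$ does not depend on $V_x$. Hence
\begin{align*}
\Cov(\im G_{xx},{\cal L})={}&
\Ex\Cov_x(\im G_{xx},\ln|V_x-\sigma_x|)\\&+\Cov(A_x,{\cal L}).
\end{align*}
The last term is $O(1)$ by Lemma 2. The substitution
$V_x=\re\sigma_x+t\im\sigma_x$ shows that
\[
\Ex_x[\im G_{xx}\ln|V_x-\sigma_x|]=A_x\ln\im\sigma_x+O(1),
\]
because $\rho$ is bounded and $\ln(1+t^2)/(1+t^2)$ is integrable. The
product $A_x\Ex_x\ln|V_x-\sigma_x|$ has bounded mean. A second use of
Lemma 2 gives
\[
\Ex[A_x\ln\im\sigma_x]=\Ex A_x\,\Ex\ln\im\sigma_x+O(1).
\]
By Lemma 1(b), $\Ex A_x=\pi\nu_x+O(\eta)$. Also
$\eta\le\im\sigma_x\le C/\eta$. Collecting terms and using
Eq.~(\ref{logs}), we find for $0<\eta\le1$
\begin{equation}\label{first}
\partial_\eta{\cal V}=2\pi\nu\langle\ln\tau(\eta)\rangle+O(1).
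\end{equation}

Since ${\cal L}$ is harmonic in $(E,\eta)$,
\[
(\partial_\eta^2+\partial_E^2){\cal V}
=\frac2N(\Var\re\Tr G+\Var\im\Tr G).
\]
The two variances differ by $O(N)$, by Lemma 1(b). As
${\cal N}_\eta=2\eta\im\Tr G$, we get
\begin{equation}\label{second}
(\partial_\eta^2+\partial_E^2){\cal V}=2\pi\nu\chi(\eta)/\eta+O(1).
\end{equation}
In Section II we prove that
\begin{equation}\label{harris}
|\partial_E^2{\cal V}|\le C\ell^C\eta^{-5/6},\qquad \ell=\ln(3/\eta).
\end{equation}
This bound is integrable at $\eta=0$. Integrating Eq.~(\ref{second})
from $\epsilon$ to $1$ and inserting Eq.~(\ref{first}) now yields
Eq.~(\ref{T1}).

Finally, let $\Delta$ be the distance from $E$ to the spectrum of
$H^{(x)}$. The spectral decomposition of $\sigma_x$ gives
\[
1\le\frac{\epsilon\,\sigma_x'(E)}{\im\sigma_x(E+i\epsilon)}
\le1+\frac{\epsilon^2}{\Delta^2}.
\]
At $\epsilon=1/N$ the logarithm of the right side has bounded mean, by
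Wegner's bound. Thus
$\langle\ln\tau_W\rangle=\ln N+\langle\ln\tau(1/N)\rangle+O(1)$, and
Eq.~(\ref{T3}) follows from Eqs.~(\ref{T1}) and (\ref{T2}).

{\bf II. Dependence on the energy.}
A shift of the energy is a shift of all potentials, and can be viewed as
a small change of their law. Arguments of this type underlie the bound
of Chayes, Chayes, Fisher and Spencer \cite{CCFS}, where the cost is the
square root of the number of sites. Screening allows us to replace that
number by the sum of the one-site variances.

{\bf Lemma 3.} {\it Let $f$ be a real function of $n$ independent
blocks of variables, with $|f|\le M$. Let $s_i$ depend on block $i$,
with $\Ex s_i=0$ and $|s_i|\le1$. Suppose that
$|\Ex_i(s_if)|\le\zeta$ everywhere. Suppose also that
$\sum_i\Ex\Var_if\le I$ under each law with relative density
$\prod_i(1+\beta s_i)$, $|\beta|\le1/2$. Then, for $0<\beta\le1/2$,}
\[
\Big|\sum_i\Ex s_if^2\Big|\le M^2/\beta+C\beta(I+n^2\zeta M).
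\]

{\it Proof.} Let $u(\beta)$ be the mean of $f^2$ under the tilted law,
and work in $L^2$ of that law. With $\tilde s_i=s_i/(1+\beta s_i)$ we
have $u''=\sum_{i\ne j}(f,\tilde s_i\tilde s_jf)$. Let $\Pi_i$ be the
tilted average over block $i$, and put $Q_i=1-\Pi_i$. Since
$\Pi_i\tilde s_i\Pi_i=0$,
\[
\tilde s_i=Q_i\tilde s_iQ_i+\Pi_i\tilde s_i+\tilde s_i\Pi_i .
\]
Operators with different indices commute, and
$|\Pi_i\tilde s_if|=|\Ex_i(s_if)|\le\zeta$. For
$w_i=Q_i\tilde s_iQ_if$ it follows that
\[
u''=\Big\|\sum_iw_i\Big\|^2-\sum_i\|w_i\|^2+O(n^2\zeta M).
\]
Hence $u''\ge-4I-Cn^2\zeta M$. As $0\le u\le M^2$, Taylor's formula at
$\pm\beta$ gives the stated bound on $|u'(0)|$. $\Box$

We turn to Eq.~(\ref{harris}). Fix $\eta\le1$ and
$R=\lceil K\ell\rceil$. Take the constant $K$ so large that Lemma 1(a)
applies at radius $R$ and that the bounds of Lemmas 1(a) and 2 at that
radius are $O(\eta^{4d})$. The radius is held fixed when we
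differentiate. For a site $x$ put $B=B_R(x)$ and
$f={\cal L}-\Ex_B{\cal L}$. Since $\partial_xf=\re G_{xx}$,
\begin{equation}\label{dE}
-N\partial_E{\cal V}=\sum_x\big[\Ex\,\partial_x(f^2)
+2\Cov(\re\Ex_BG_{xx},{\cal L})\big].
\end{equation}
The covariance is harmonic in the spectral parameter of each of its two
arguments. By Lemma 2 it is $O(\eta^{4d})$ when both parameters lie
within $c\eta$ of $E+i\eta$. Its $E$-derivative is therefore $O(1)$.

In the first term of Eq.~(\ref{dE}) integrate by parts in $V_x$. Put
$g_y=\re(G_{yy}-\Ex_BG_{yy})$. Then $\partial_Ef=-\sum_yg_y$, and
$g_y=\partial_yf$ for $y\notin B$. It remains to bound the average over
$x$ of
\begin{equation}\label{target}
\Ex^x\Big|\sum_y\Ex[\,2fg_y\,|\,V_B]\Big| .
\end{equation}

Let a tilde denote independent resampling of the potentials in $B$ from
$\rho$. Resampling one $V_j$ changes ${\cal L}$ by at most
$\ln(1+|V_j-\tilde V_j|/\eta)$. Moreover $G-\tilde G$ has rank at most
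$|B|$ and norm at most $2/\eta$. Therefore
\begin{equation}\label{det}
|f|\le M:=C\sum_{j\in B}(\ell+|V_j|),\quad
\sum_y|g_y|\le\frac{2|B|}\eta .
\end{equation}
We shall also use the identity
\begin{equation}\label{res}
G_{yy}-\tilde G_{yy}=\sum_{j\in B}\tilde G_{yj}(\tilde V_j-V_j)G_{jy}.
\end{equation}

The sites with $|y-x|\le2R$ contribute at most $C\ell^C\eta^{-1/2}$ to
Eq.~(\ref{target}). This follows from $|G_{yy}|^2\le\im G_{yy}/\eta$
and Eqs.~(\ref{wegner}), (\ref{edge}). The sites with
$|y-x|>2R+\eta^{-2}$ contribute $O(1)$, by Eq.~(\ref{res}) and the
Combes--Thomas estimate.

For the remaining $O(\eta^{-2d})$ sites put $\varphi_y=\varphi_m(V_y)$
and $s=-(\rho\varphi_m)'/\rho$. The function $s$ has mean zero and
$|s|\le Cm$. Integration by parts gives
\begin{equation}\label{split}
\Ex_y[2fg_y]=\Ex_y[s(V_y)f^2]+\Ex_y[(1-\varphi_y)2fg_y].
\end{equation}

Consider the first term. Divide the sites $y$ into $O(R^d)$ classes, so
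that the balls $B_R(y)$ within a class are disjoint. They are also
disjoint from $B$. Use the balls of one class as the blocks of Lemma 3,
with the functions $s(V_y)/Cm$ and all other potentials fixed. We have
\[
\Ex_{B_R(y)}[s(V_y)f]=\Ex_{B_R(y)}[\varphi_yg_y]=O(\eta^{4d})
\]
by Lemma 1(a), because $g_y$ compares configurations which differ only
outside $B_R(y)$. Thus $n^2\zeta\le C$.

The distribution function $P$ of either law obeys $P(1-P)\le C\rho$.
Writing a difference of two values of $f$ as an integral of its
derivative, we get $\Var_wf\le CM\Ex_w|\partial_wf|$. The same holds for
the tilted densities, which are comparable to $\rho$. The Efron--Stein
inequality and Eq.~(\ref{det}) then give $I\le CM|B|/\eta$. Take
$\beta=\sqrt\eta/2$ in Lemma 3 and sum over the classes. The first term
of Eq.~(\ref{split}) contributes at most $C\ell^Cm\eta^{-1/2}$.

For the second term, apply the Cauchy--Schwarz inequality to
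Eq.~(\ref{res}). Even under $\Ex^x$, the resolvent $\tilde G$ has the
original law. The contribution is thus at most
\[
2\sum_{j\in B}q_j^{1/2}
\Big(\eta^{-1}\Ex^x\big[M^2|V_j-\tilde V_j|^2\im G_{jj}\big]\Big)^{1/2},
\]
where $q_j=\Ex\sum_y(1-\varphi_y)|G_{yj}|^2$. The expectation in the
parentheses is at most $C\ell^C$. In case (B) this is Eq.~(\ref{edge}).
In case (G) it is Eq.~(\ref{wegner}), with $w$ a polynomial in $|V_j|$
times the Gaussian. The Ward identity and Eq.~(\ref{edge}) give
$\sum_jq_j\le CN/m\eta$. After averaging over $x$, the second term of
Eq.~(\ref{split}) contributes at most $C\ell^Cm^{-1/2}\eta^{-1}$.

The choice $m=\lceil\eta^{-1/3}\rceil$ proves Eq.~(\ref{harris}).

{\bf III. Screening by complex potentials.}
Moving the potentials into the complex plane is a classical way to
study the density of states at strong disorder \cite{ET}. A direct
estimate of the path expansion on a semicircular contour requires
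$W>2\pi d$, which misses the three-dimensional transition. We instead
deform the average without increasing its norm. This produces gain as
well as absorption, and the wave equation is used to show that
absorption prevails.

Call $\delta:\Lambda\to[0,\delta_0]$ {\it admissible} if
\begin{equation}\label{adm}
|\delta_y-\delta_w|\le\theta(\delta_w+h_w)\quad\text{for all }y\sim w .
\end{equation}
The small constants $\theta$ and $\delta_0$ are chosen below. At sites
with $\delta_y=0$ let $U_y$ be an arbitrary frozen real potential. At
the other sites $U_y$ will be a complex random number in case (G), and
an operator on an auxiliary space in case (B).

{\bf Lemma 4.} {\it For admissible $\delta$ there are such $U_y$, not
depending on $T$, and a deformed average with the following properties.

(i) The inverse ${\cal G}=(T+U-E'-ih)^{-1}$ exists, and
$\psi={\cal G}j$ satisfies
\begin{equation}\label{passive}
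-\im(\psi,j)\ge\sum_y\Big[\Big(\frac{h_y}2+c\delta_y\Big)\|\psi_y\|^2
-C\delta_y\|j_y\|^2\Big].
\end{equation}

(ii) The means of $\varphi(V_x)G_{xx}$ and $G_{xx}G_{yy}$ over the
sites with $\delta>0$ equal the corresponding deformed averages built
from ${\cal G}$. The deformed average is a product over sites and has
norm one. With $\varphi$ inserted at a site where $\delta>0$, it has
norm at most $C$.}

{\it Proof of Lemma 1.} In part (a) we may assume that $r$ is large,
since $|G_{xx}|\le1/h_x$. Choose
\[
\delta_y=\delta_0(1+\theta)^{-(|y-x|-r/2)_+}\quad\text{for }|y-x|<r,
\]
and $\delta_y=0$ elsewhere. If $\kappa$ is small, the condition
$h_y\ge e^{-\kappa r}$ on $B$ makes this profile admissible. For a
source at $x$, Eq.~(\ref{passive}) gives $\|{\cal G}_{xx}\|\le C$, and
then $\|{\cal G}_{wx}\|\le Ce^{\kappa r/2}$ for $w\in B$.

Let ${\cal G}^P$ be the resolvent of the isolated ball $P=B_{r/2}(x)$.
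There $\delta=\delta_0$, so Eq.~(\ref{passive}) gives
$\|{\cal G}^P\|\le C$. Its entries decay exponentially by the
Combes--Thomas estimate, whose proof is unchanged for operator-valued
potentials. The resolvent identity reads
\[
{\cal G}_{xx}-{\cal G}^P_{xx}
=-\sum_{y\in P,\,w\notin P}{\cal G}^P_{xy}T_{yw}{\cal G}_{wx}.
\]
The right side has norm at most $Ce^{-cr+\kappa r/2}$. Since
${\cal G}^P$ does not depend on the frozen potentials, part (a) follows
from (ii) for small $\kappa$.

For part (b) take $\delta=\delta_0$ everywhere. Then
$\|{\cal G}\|\le C$, and $\partial_\eta{\cal G}=i{\cal G}^2$ is bounded
too. As above, ${\cal G}_{xx}$ is within $Ce^{-cr}$ of its version on
$B_r(x)$. The deformed average factorises on disjoint balls. Hence
\[
|\Ex G_{xx}G_{yy}-\Ex G_{xx}\,\Ex G_{yy}|\le Ce^{-c|x-y|},
\]
and it remains to sum over $x$ and $y$. $\Box$

We now prove Lemma 4 for each of the two laws.

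{\bf IV. Gaussian disorder.}
Fix $a$ with $4d^2<a^2<\lambda^2+E^2$. Let $p(u)=\rho(E+u)$, and let
$\Phi(\sigma)$ be the entire continuation of
$\int p(u)\,du/(u-\sigma)$ from the upper half-plane. Consider the disc
\[
{\cal D}_\delta=\{\sigma:\ \im\sigma>\delta(|\sigma|^2-a^2)\}.
\]
Its centre is $i/2\delta$ and its boundary passes through $\pm a$. We
claim that, for small $\delta$, the function
\[
\Psi(\sigma)=1+2(\sigma-i/2\delta)\Phi(\sigma)
\]
has positive real part in ${\cal D}_\delta$.

For $\sigma\in{\cal D}_\delta$ in the upper half-plane,
\begin{align*}
\delta\re\Psi&=\int p(u)
\frac{\im\sigma+\delta(u^2-|\sigma|^2)}{|u-\sigma|^2}\,du\\
&>\delta\int p(u)\frac{u^2-a^2}{|u-\sigma|^2}\,du .
\end{align*}
Since $\int pu^2\,du>a^2$, Fatou's lemma makes the last integral
positive for $|\sigma|\ge M_0$. Here $M_0>a$ does not depend on
$\delta$. On the rest of the disc we have $|\sigma|\le M_0$ and
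$\im\sigma\ge-\delta a^2$. There $\im\Phi\ge c$ for small $\delta$,
while $\delta\re\Psi=\im\Phi+O(\delta)$. This proves the claim.

At the centre of the disc $\Psi=1$. The Herglotz theorem therefore
gives a {\it probability} measure $\mu_\delta$ on
$\partial{\cal D}_\delta$ such that
\begin{equation}\label{herglotz}
\Phi(\sigma)=\int\frac{\mu_\delta(du)}{u-\sigma},
\qquad\sigma\in{\cal D}_\delta .
\end{equation}
We take $U_y=E+u_y$, with independent $u_y$ of law $\mu_{\delta_y}$.

Property (i) holds for all values $u_y\notin{\cal D}_{\delta_y}$. For
such values
\[
-\im(\psi,j)\ge\sum_y\big[h_y|\psi_y|^2
+\delta_y(a^2|\psi_y|^2-|u_y\psi_y|^2)\big].
\]
The wave equation gives
\begin{align*}
|u_y\psi_y|^2\le{}&(1+\theta)|(T\psi)_y|^2+C_\theta|j_y|^2\\
&+C_\theta(|E'-E|^2+h_y^2)|\psi_y|^2 .
\end{align*}
By Eq.~(\ref{adm}),
\[
\sum_y\delta_y|(T\psi)_y|^2
\le4d^2\sum_w\big((1+\theta)\delta_w+\theta h_w\big)|\psi_w|^2 .
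\]
Since $a>2d$, we obtain Eq.~(\ref{passive}) by choosing first $\theta$
small, and then $\delta_0$ and the range of $E'$ small. The inequality
implies that the finite matrix $T+U-E'-ih$ is invertible. It also bounds
${\cal G}$ uniformly over these $u_y$, for given $h$.

For (ii), first move the segment $[-a,a]$ of every $u_y$-integral to the
lower arc of $\partial{\cal D}_{\delta_y}$. This is allowed because $G$
is analytic when all $\im u_y\le0$. Each site now carries a complex
measure of mass one, supported outside its disc, whose Cauchy transform
in the disc is $\Phi$.

In each variable the product of Green functions is rational and bounded
outside the disc, so its poles lie inside. By Eq.~(\ref{herglotz}) and
its derivative, we may replace the complex measures by $\mu_{\delta_y}$,
one site at a time. If $\varphi_m$ is present at $x$, we keep the
complex measure at that site. Its total variation, including
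$\varphi_m$, is bounded uniformly in $m$. This proves Lemma 4 in
case (G).

{\bf V. Box disorder.}
Here we represent the average as a vacuum expectation, as in the
augmented-space method \cite{Mo}, and use a positivity estimate in the
spirit of Mourre \cite{Mou}. Let $X$ be multiplication by $v$ in
$L^2([-1,1],dv/2)$. Let $e_0=1,e_1,\dots$ be the normalised Legendre
polynomials. Put $a_0=0$ and $a_n=n/\sqrt{4n^2-1}$ for $n\ge1$. Then
\[
Xe_n=a_{n+1}e_{n+1}+a_ne_{n-1}.
\]
Define $Ye_n=a_{n+1}e_{n+1}-a_ne_{n-1}$. The operator $D=1-[X,Y]$ is
diagonal, with entries $D^{(n)}=1-2(a_{n+1}^2-a_n^2)$. Thus
\[
D^{(0)}=\tfrac13,\qquad D^{(1)}=\tfrac{17}{15},\qquad
D^{(n)}\ge1\quad(n\ge2).
\]

The contour $u(v)=v-i\delta(1-v^2)$ joins $-1$ to $1$ inside the closed
unit disc. Let $\omega=\sqrt{u'}=1+i\delta v+O(\delta^2)$. Cauchy's
theorem gives $(\bar\omega,u^n\omega)=(e_0,X^ne_0)$ for all $n\ge0$.

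There is an operator ${\cal R}=1+i\delta Y+O(\delta^2)$ with
${\cal R}e_0=\omega$ and ${\cal R}^\dagger\bar\omega=e_0$. To see this,
set
\begin{align*}
{\cal R}_1&=1+i\delta Y+(\omega-1-i\delta v)e_0^\dagger,\\
\xi&=e_0-{\cal R}_1^\dagger\bar\omega .
\end{align*}
Then $\xi=O(\delta^2)$ and $(e_0,\xi)=0$, so
${\cal R}={\cal R}_1+\omega\xi^\dagger$ has both properties. The
operator
\begin{equation}\label{Xd}
X(\delta)={\cal R}^{-1}u(X){\cal R}=X-i\delta(D-X^2)+O(\delta^2)
\end{equation}
therefore has exactly the same moments in the vector $e_0$ as $X$.

Attach a copy of this space to each site with $\delta_y>0$, and put
$U_y=bX_y(\delta_y)$. The deformed average is the expectation in the
tensor product of the vectors $e_0$. Each component $\psi_y$ is now a
vector in the full tensor product.

We need two inequalities. For all vectors $\phi,\psi$ and sites
$y\ne w$,
\begin{align}
|(\phi,(X_y+X_w)\psi)|&\le1.35\,[(\phi,D_y\phi)+(\psi,D_w\psi)],
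\label{two}\\
|(\phi,X_y\phi)|&\le1.5\,(\phi,D_y\phi).\label{one}
\end{align}
Both follow from the Schur test, since $X$ has nonnegative entries. On
sequences of the form $\sqrt{2n+1}\,c_n$, the matrix $X$ acts by
\[
c_n\mapsto\frac{(n+1)c_{n+1}+nc_{n-1}}{2n+1}.
\]
For $c=(2,1,1,\dots)$ the result is at most $1.5D^{(n)}c_n$. This proves
Eq.~(\ref{one}).

For Eq.~(\ref{two}), let ${\cal J}$ be the sum of these actions on the
two indices of an array $c_{mn}$. Use the test weights $c_{mn}$ for
$\phi$ and $c_{nm}$ for $\psi$, each multiplied by
$\sqrt{(2m+1)(2n+1)}$. It suffices to find a positive array with
\begin{equation}\label{schur}
({\cal J}c)_{nm}\le2.7\,D^{(m)}c_{mn}.
\end{equation}
For $m,n\in\{0,1,2\}$ take
\[
(c_{mn})=\begin{pmatrix}970&650&316\\218&127&62\\191&82&39\end{pmatrix},
\]
and let $c$ be constant in each index from $2$ onwards. The left side
of Eq.~(\ref{schur}), rounded upwards and arranged in rows $m$ and
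columns $n$, is
\[
\begin{pmatrix}868&577.7&283.8\\661&385.4&189.7\\
511.6&219.4&104.4\end{pmatrix}.
\]
The right side is at least
\[
\begin{pmatrix}873&585&284.4\\667.08&388.62&189.72\\
515.7&221.4&105.3\end{pmatrix}.
\]
The array $c$ decreases from index $1$ to index $2$ in both directions.
Raising an index beyond $2$ can therefore only lower the left side.
This proves Eq.~(\ref{schur}), and hence Eq.~(\ref{two}).

Now let $(T+U-E'-ih)\psi=j$. Take the scalar product of the equation at
$y$ with $\delta_yX_y\psi_y$, keep the real part, and sum over the sites
with $\delta_y>0$. The term with $ih_y$ drops out. An edge $yw$
contributes
\[
\re\big[T_{yw}(\psi_y,(\delta_yX_y+\delta_wX_w)\psi_w)\big],
\]
where a term with $\delta=0$ is absent. Replace both coefficients by
$\min(\delta_y,\delta_w)$, and bound the error by Eq.~(\ref{adm}). Each
site has at most $2d$ edges, so Eqs.~(\ref{two}) and (\ref{one}) give
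\begin{align*}
b\sum_y\delta_y\|X_y\psi_y\|^2\le{}&
(2.7d+1.5|E'|)\sum_y\delta_y(\psi_y,D_y\psi_y)\\
&+C\sum_y\big(\theta(\delta_y+h_y)+\delta_y^2\big)\|\psi_y\|^2\\
&+\sum_y\delta_y\|\psi_y\|\|j_y\| .
\end{align*}
On the other hand, Eq.~(\ref{Xd}) gives
\[
-\im U_y\ge b\delta_y(D_y-X_y^2)-C\delta_y^2 .
\]
Condition (B) says precisely that $b>2.7d+1.5|E|$. Since $D\ge1/3$, the
last two inequalities yield Eq.~(\ref{passive}) when $\theta$,
$\delta_0$ and $|E'-E|$ are small.

The argument remains valid when any constant $t\ge0$ is added to $h$.
The operators $T+U-E'-i(h+t)$ are thus uniformly bounded below. They are
invertible for large $t$, and by continuity for all $t\ge0$. This
proves (i).

For large $t$ the identities in (ii) follow from the Neumann series,
because the $U_y$ commute and have the moments of the $V_y$. Both sides
are analytic in $t$, so the identities persist to $t=0$. Finally,
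$|u(v)|\le1$ implies $\|\varphi_m(U_x)\|\le C$ uniformly in $m$. This
completes the proof of Lemma 4 and of the Theorem.

{\bf VI. Consequences for the mobility edge.}
Take cubes with $N=L^d$, and define, when the limits exist,
\[
D_1=\lim_{L\to\infty}\frac{\cal S}{\ln L},\qquad
\bar\chi=\lim_{L\to\infty}\frac1{\ln N}
\int_{1/N}^1\chi(\eta)\frac{d\eta}\eta .
\]

{\bf Corollary.} {\it Assume (B) or (G).

(a) If either limit exists, so does the other, and
\[
\bar\chi+D_1/d=1 .
\]
In that case $\exp\langle\ln\tau_W\rangle=L^{D_1+o(1)}$, and for every
$k>0$
\[
\langle\tau_W^{-k}\rangle\ge N^{-k(1-\bar\chi)-o(1)} .
\]

(b) Let $T$ be the adjacency matrix of the torus, and take $L\to\infty$
first. The typical PNR $\exp\langle\ln\tau(\epsilon)\rangle$ stays
bounded away from zero as $\epsilon\to0$ if and only if
$\int_0^1\chi(\eta)\,d\eta/\eta<\infty$. If $\chi(\eta)\to\chi_0$ as
$\eta\to0$, the typical PNR is $\epsilon^{\chi_0+o(1)}$.}

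Part (a) follows from Eqs.~(\ref{T2}), (\ref{T3}) and Jensen's
inequality. In part (b) the limits at fixed absorption exist by the
Combes--Thomas estimate, and Eq.~(\ref{T1}) passes to the limit. Thus
$\bar\chi>0$ forces $r_k\le k(1-\bar\chi)<k$ for the exponents of
\cite{F}. Spontaneous breakdown of unitarity, measured by the typical
PNR, is equivalent to a rigidity condition on the spectrum.

Simulations extract the compressibility from a plateau \cite{J}. Suppose
that $\chi(\eta)\to\chi_0$ uniformly on
$N^{-1+\alpha}\le\eta\le N^{-\alpha}$, for every small $\alpha>0$. Then
$\bar\chi=\chi_0$. Indeed,
$|\partial\ln\im\sigma_x/\partial\ln\eta|\le1$, so by Eqs.~(\ref{T1})
and (\ref{logs}) each omitted range contributes at most
$\alpha\ln N+C$ to the integral. No plateau is needed to interpret the
compressibility of a window containing a fixed number of levels. For
$1\le n\le N$, Eq.~(\ref{T1}) gives
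\[
\Big\langle\ln\frac{\tau(n/N)}{\tau(1/N)}\Big\rangle
=\int_1^n\chi(t/N)\frac{dt}t+O(1).
\]

We have not proved that a plateau or the limit $D_1$ exists at the
transition, nor that $0<\bar\chi<1$ there. That the transitions lie
within (B) and (G) is numerical knowledge, and the proofs do not use it.
With the reported value $D_1\approx1.95$ in three dimensions \cite{BG},
a plateau would make the typical PNR at the critical point vanish
approximately as $\epsilon^{0.35}$. This can be tested by varying the
absorption in a one-channel reflection measurement or simulation,
without resolving individual levels.

\end{document}
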